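# Maximum-margin ReLU networks for addition modulo an arbitrary integer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular addition is a standard test case for theories of feature learning. For quadratic activations and a prime modulus, margin maximization is known to produce sinusoidal neurons. ReLU networks are instead observed to learn nearly square waves, and a composite modulus offers them competing features, such as the parity of the inputs.

We study two-layer ReLU networks for every modulus $n$. The smallest squared norm that achieves margin one is $\sqrt8\,\kappa n-\Theta(\sum_{d\mid n}1/d)$, where $\kappa=\sqrt6+\arctan\sqrt{3/2}$. In every optimal network, all but $O(\log\log n)$ of this squared norm is carried by unimodal waves of one base frequency, whose values approximately follow a clipped sine. When $n$ has no small prime factor, we determine the optimum exactly and show that every divisor $d>1$ of $n$ is the period of some neuron.

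**Index Terms.** Feature learning, margin maximization, modular addition, periodic features, Kneser's inequality.

## I. Introduction

Networks trained to add modulo $n$ develop periodic weights [1], [2]. Morwani et al. [3] explained this through margin maximization. They proved that, with activation $t^2$ and prime $n$, each neuron of a wide maximum-margin network is a sinusoid.

Practical networks use the ReLU. On one-hot inputs $a,b\in\mathbb Z_n$, the logit of class $c$ is then
$$F_\theta(a,b,c)=\sum_j\big(u_j(a)+v_j(b)\big)_+\,w_j(c).$$
Write $\theta_j=(u_j,v_j,w_j)$ for a neuron. Its *cost* $|\theta_j|^2$ is the sum of the squares of its weights, and $|\theta|^2=\sum_j|\theta_j|^2$. The maximum normalized margin is $1/N(n)$, where
$$N(n):=\min\big\{|\theta|^2:\ F_\theta(a,b,a+b)-F_\theta(a,b,c)\ge1\ \text{ whenever }c\ne a+b\big\}.\tag{1}$$

Two difficulties arise in solving (1). First, the ReLU couples all Fourier frequencies. Second, subgroups make the frequencies inequivalent. The certificate of [3] averages uniformly over wrong labels. For even $n$, a parity neuron scores so well on this average that the certificate cannot prove more than $N(n)\ge5.66\,n$. The true value turns out to be about $9.43\,n$.

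**Contributions:** After the background of Sec. II, Sec. III reduces (1) to finding a suitable *price* for each frequency. Sec. IV shows that a neuron which is optimal for such prices, and relies on frequencies of large order, is exactly a unimodal wave. Sec. V gives the two main results.

- For every $n$, Theorem 1 determines the leading term of $N(n)$, the order of the second term, and the shape of the neurons that carry almost all the cost.
- If all prime factors of $n$ exceed an absolute constant, Theorem 2 gives $N(n)$ exactly, as a sum over divisors. It also determines the logits, and bounds the cost spent on each frequency from both sides.

## II. Background and problem statement

**Notations and definitions:** Let $\mathbb T=\mathbb R/\mathbb Z$, let $|y|$ be the distance from $y\in\mathbb T$ to $0$, and let $e(y)=e^{2\pi iy}$. *Frequencies* are the elements of $\frac1n\mathbb Z/\mathbb Z$, and $\operatorname{ord}\xi$ is the order of $\xi$. For $f:\mathbb Z_n\to\mathbb R$ we use uniform averages, $\|f\|^2=\mathbb Ef^2$ and $\hat f(\xi)=\mathbb E_af(a)e(-\xi a)$. For functions of a frequency, $\|\cdot\|_2$ is the usual $\ell_2$ norm. Sets are identified with their indicators. Euler's function is $\varphi$, and
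$$\sigma_{-1}(n):=\sum_{d\mid n}1/d=O(\log\log 3n).$$

### A. Margin maximization

The width in (1) is free. By Carathéodory's theorem, the minimum is attained with at most $n^3$ neurons. We call the minimizers *optimal*. They describe the limit of weak regularization: as the weight decay vanishes, the normalized margin of global minimizers of the penalized cross-entropy tends to the maximum margin [4, Thm. 4.1].

### B. Profiles, spectra and waves

The *profile* $x_u$ of $u:\mathbb Z_n\to\mathbb R$ is the nonincreasing function on $(0,1)$ with the same distribution as $u$. The *spectrum* of $u$ is
$$S_u(\xi):=\int_{\mathbb R}\big|\widehat{\{u>t\}}(\xi)\big|^2\,dt\qquad(\xi\neq0).$$
Sums involving $S_u$ run over nonzero frequencies. Parseval's identity on each level set gives
$$\tfrac12\mathbb E_a|u(a+h)-u(a)|=\sum_\xi S_u(\xi)\big(1-e(\xi h)\big),\qquad\sum_\xi S_u(\xi)=\int_0^1x_u(y)(1-2y)\,dy\le\frac{\|u\|}{\sqrt3}.\tag{2}$$

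**Definition 1 (Wave).** A *$\xi$-arc* is a set $\{a:\xi a\in I\}$, where $I$ is an arc of $\mathbb T$. A nonconstant $u$ is a *$\xi$-wave* if all the sets $\{u>t\}$ are $\xi$-arcs.

Thus a $\xi$-wave rises once and falls once as $\xi a$ goes around the circle. Its period is $\operatorname{ord}\xi$.

Let $\beta=\arctan\sqrt{3/2}$ and $\kappa=\sqrt6+\beta\approx3.3356$. The *clipped sine* is the profile
$$x^*(y):=\sqrt2\,\sin\big(\max\{-\beta,\min\{\beta,\kappa(1-2y)\}\}\big).$$
It has mean $0$ and variance $1$. It takes one of its two extreme values on a fraction $\sqrt6/\kappa\approx0.73$ of its domain.

**Previous work:** The maximum-margin characterizations of [3], [5] concern polynomial activations, and the training analysis of [6] mainly concerns the quadratic one. For the ReLU, [7]–[9] construct networks that add correctly, without proving them optimal. Swaroop [7] observes nearly binary input weights with short transitions, for both prime and composite moduli. McCracken et al. [10] interpret trained neurons as detectors of cosets or approximate cosets. I know of no published determination of the optimum of (1).

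## III. A generic guarantee from frequency prices

This section adapts the duality method of [3] to a nonuniform weighting of the wrong labels.

**Definition 2 (Certificate).** A *price* is an even function $p\ge0$ of the frequency, with $p(0)=0$. Set
$$q_p(z):=-\sum_\xi p(\xi)e(\xi z),\qquad\rho_p(u):=\frac{\|pS_u\|_2^2}{\|u\|^2},\qquad\rho_p(0):=0.$$
The price is a *certificate* if $q_p(z)\ge0$ for all $z\ne0$ and $\rho_p(u)\le1$ for all $u$.

For a network $\theta$, let $f(z)=\mathbb E_{a,b}F_\theta(a,b,a+b+z)$, and define the average slack $\Delta(z)=f(0)-f(z)-1$. For a neuron, let $g(c)=\mathbb E_a(u(a)+v(c-a))_+$. Since $(r+r')_+=\int1[r>t]\,1[r'>-t]\,dt$,
$$\hat f=\sum_j\overline{\hat g_j}\,\hat w_j,\qquad\hat g=\int\widehat{\{u>t\}}\;\widehat{\{v>-t\}}\,dt,\qquad|\hat g|^2\le S_uS_v.\tag{3}$$

Replace each neuron by its $n^2$ copies $\frac1n\big(u(\cdot-s),v(\cdot-s'),w(\cdot-s-s')\big)$. The cost is unchanged, and the logits become $f(c-a-b)$. This is a discrete version of the uniform dithering used in [11] to pair two different periodic maps harmonic by harmonic.

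**Lemma 1 (Construction).** Let $u_i:\mathbb Z_n\to\mathbb R$, and let $y_i$ be real even functions of the nonzero frequencies. If $\sum_iy_iS_{u_i}=1$ at every nonzero frequency, then $N(n)\le\sqrt8\sum_i\|u_i\|\|y_i\|_2$.

*Proof.* Given $(u,y)$, take $v(b)=-u(-b)$, so that $\hat g=-S_u$ away from $0$. Take $\hat w=-y/n$ and $\hat w(0)=0$. This neuron has $n\hat f=yS_u$. Its best rescaling $(\lambda u,\lambda v,w/\lambda)$ costs $\sqrt8\|u\|\|y\|_2$. Summing over $i$ and averaging over shifts gives the logits $1[c=a+b]-1/n$. ∎

**Proposition 1 (Duality).** For every price $p$ and network $\theta$,
$$\sqrt8\Big(\sum_\xi p(\xi)+\sum_{z\ne0}q_p(z)\Delta(z)\Big)\le\sum_j\big(\rho_p(u_j)\rho_p(v_j)\big)^{1/4}|\theta_j|^2.\tag{4}$$
Hence every certificate satisfies $\sqrt8\sum p\le N(n)$. Some certificate $p^*$ achieves equality. For any certificate that does, every nonzero neuron of an optimal network satisfies
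$$\rho_p(u)=\rho_p(v)=1,\quad\mathbb Eu=\mathbb Ev=0,\quad\|u\|=\|v\|,\quad pS_u=pS_v=p|\hat g|,\quad\hat w=\sqrt2\,p\,\hat g.\tag{5}$$

*Proof.* We have $\sum_zq_p(z)=0$ and $\sum_{z\ne0}q_p(z)=\sum p$. The bracket in (4) is therefore $\sum_zq_p(z)(f(0)-f(z))=n\sum p\hat f$. By (3) and Cauchy–Schwarz, one neuron contributes at most
$$n\|p\hat g\|_2\|w\|\le n\big(\rho_p(u)\rho_p(v)\big)^{1/4}\sqrt{\|u\|\|v\|}\,\|w\|.$$
Moreover $\sqrt8\sqrt{\|u\|\|v\|}\,\|w\|\le\|u\|^2+\|v\|^2+\|w\|^2$. This proves (4). The equality cases give (5), where the means vanish because centering would otherwise increase $\rho_p$.

It remains to find $p^*$. The vectors $(f(0)-f(z))_{z\neq0}$ of networks with $|\theta|\le1$ form a compact convex set, invariant under $z\mapsto-z$. By shift averaging, the largest value of their minimum coordinate is $1/N(n)$. The minimax theorem gives an even probability vector $q$ on $\mathbb Z_n\setminus\{0\}$ with $\sum_zq(z)(f(0)-f(z))\le|\theta|^2/N(n)$ for all $\theta$. Put
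$$p^*(\xi)=\frac{N(n)}{\sqrt8\,n}\sum_zq(z)\big(1-e(\xi z)\big).$$
Then $q_{p^*}=N(n)q/\sqrt8$ away from $0$, $\sqrt8\sum p^*=N(n)$, and $\sqrt8\,n\sum p^*\hat f\le|\theta|^2$ for all $\theta$. Applying the last bound to the neuron of Lemma 1 with $y=p^*S_u$ gives $\rho_{p^*}(u)\le1$. ∎

## IV. Proving that optimal neurons are waves

### A. The best waveform

Let $x\in L^2(0,1)$ be nonincreasing, and let $\alpha_t$ be the measure of $\{x>t\}$. Define an even function on $\mathbb T$ by
$$D_x(y):=\int_0^{|y|}\big(x(y')-x(1-y')\big)dy'=\int\min(|y|,\alpha_t,1-\alpha_t)\,dt.$$
Its Fourier coefficient at $j\ne0$ is $-s_x(j)$, where
$$s_x(j)=\int\frac{\sin^2(\pi j\alpha_t)}{(\pi j)^2}dt=\frac1{\pi j}\int_0^1x(y)\sin(2\pi jy)\,dy.$$
Also $\int_{\mathbb T}D_x'^2\le4\operatorname{Var}x$, with equality exactly when $x-\int x$ is odd about $1/2$.

**Lemma 2.** We have $\sum_{j\ne0}s_x(j)^2=\operatorname{Var}D_x\le\kappa^{-2}\operatorname{Var}x$. When $\operatorname{Var}x=1$, equality holds if and only if $x-x^*$ is constant.

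*Proof.* For $h\in L^2(0,\frac12)$, let $H$ be its primitive with mean zero. Consider the form $B(h_1,h_2)=\int h_1h_2-4\kappa^2\int H_1H_2$.

Let $h_*=\sqrt{5/6}\,x^*$ and $y_0=\sqrt6/(2\kappa)$. Then $H_*(y)=y-2y_0/3$ on $[0,y_0]$, and $H_*(y)=\cos(\kappa(1-2y))/(2\kappa\sin\beta)$ on $[y_0,\frac12]$. The function $h_*(y)+4\kappa^2\int_0^yH_*$ vanishes on $[y_0,\frac12]$. On $[0,y_0]$ it is the derivative of $y(1-y/y_0)^2$. Integrating by parts twice, for nonincreasing $h$,
$$B(h_*,h)=\int_0^{y_0}y(1-y/y_0)^2\,d(-h)(y)\ge0,\qquad B(h_*,h_*)=0.$$

Now $h=D_x'$ is nonnegative and nonincreasing. Write $h=\lambda h_*+z$ with $\int z(y)\sin(2\pi y)dy=0$, so that $\lambda\ge0$. The primitive $Z$ is orthogonal to $1$ and $\cos2\pi y$, whence $\int z^2\ge16\pi^2\int Z^2$. Therefore
$$B(h,h)\ge B(z,z)\ge\Big(1-\frac{\kappa^2}{4\pi^2}\Big)\int z^2.$$
This gives $4\kappa^2\operatorname{Var}D_x\le\int_{\mathbb T}D_x'^2\le4\operatorname{Var}x$ and identifies the equality case. ∎

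Write $s_j=s_{x^*}(j)>0$ and $r_j=\kappa^2s_j^2$, so that $\sum_{j\ne0}r_j=1$. The Appendix shows that
$$s_1\approx0.2109,\quad2r_1\approx0.9900,\quad\sum_{|j|\ge2}s_j<0.272\cdot2s_1,\quad\sum_{|j|\ge2}j^2r_j<0.138,\quad j^2s_j\to\frac{\sqrt{6/5}}{\pi^2}.\tag{6}$$

**Lemma 3 (Spectra of waves).** Let $\operatorname{ord}\xi=d\ge2$.

(a) A $\xi$-wave with $\|u\|=1$ satisfies
$$S_u(\zeta)=\sum_{j:\,j\xi=\zeta}s_{x_u}(j),\qquad\|S_u\|_2^2\le\frac1{\kappa^2}+\frac2{3d^2},\qquad S_u(k\xi)^2\le\frac1{4|k|^3}\ \ (1\le|k|\le d/2).$$

(b) There is a $\xi$-wave $u_\xi$ with $\|u_\xi\|\le1$ and $S_{u_\xi}(\zeta)=\sum_{j:\,j\xi=\zeta}s_j$.

*Proof.* Let $x=x_u$. The level sets are arcs, so the left side of the first identity in (2) equals $D_x(\xi h)$. Comparing Fourier coefficients gives the formula for $S_u$.

Thus $\|S_u\|_2^2$ is the variance of $D_x$ on the grid $\frac1d\mathbb Z/\mathbb Z$. Since $D_x$ is affine between grid points, this variance equals $\operatorname{Var}D_x+\frac1{6d^2}\int D_x'^2$. Lemma 2 gives the second claim.

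With $\delta=1/(2|k|)$, an arc of density $\alpha$ has Fourier coefficient at most $\min(\alpha,1-\alpha,\delta)$ in modulus at $k\xi$. Hence $S_u(k\xi)\le\delta D_x(\delta)\le\delta\sqrt{2\delta}$, which is the third claim.

For (b), take a wave whose profile is the average of $x^*$ on each cell $(\frac{l-1}d,\frac ld)$. This averaging does not increase the norm, and it leaves $D_{x^*}$ unchanged on the grid. ∎

Testing on $u_\xi$ shows that every certificate satisfies $2p(\xi)^2s_1^2\le1$. In particular,
$$p\le1.01\,\kappa.\tag{7}$$

### B. Frequencies of large order

The bound of Lemma 2 fails on $\mathbb Z_n$: the parity function has $\|S_u\|_2=1/2>1/\kappa$. We show that it survives on frequencies of large order, by passing to a connected group.

We use two classical facts. Let $M$ be a nontrivial compact connected abelian group, with Haar probability $|\cdot|$.

- **(K1)** For measurable $A,B\subset M$ and $0\le t\le\min(|A|,|B|)$, we have $\int\min(1_A*1_B,t)\ge t\min(|A|+|B|-t,1)$. This is the connected-group form of Pollard's inequality [12]; see [13].
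- **(K2)** If $A$ is compact, $0<|A|<\frac12$ and $|A+A|\le2|A|$, then $A$ is the preimage of a closed arc under a continuous surjective homomorphism $M\to\mathbb T$. This is due to Kneser [14].

Equality holds in (K1) for arcs of $\mathbb T$. The inequality also extends to $[0,1]$-valued functions with the same means. Indeed, its left side is concave and weak-$*$ continuous in each argument, and the extreme points among such functions are indicators.

**Lemma 4 (Connected groups).** Let $(h,u)$ be a random pair in $M\times\mathbb R$, with $h$ uniform and $\mathbb Eu^2<\infty$. Let $f_t(h)=\mathbb P(u>t\mid h)$, and $S(\chi)=\int|\hat f_t(\chi)|^2dt$ for nontrivial characters $\chi$. Then $\|S\|_2^2\le\kappa^{-2}\operatorname{Var}u$.

If equality holds and $\operatorname{Var}u=1$, then $u-\mathbb Eu$ has profile $x^*$, and the nonzero values of $S$ are the $s_j$, $j\ne0$, with multiplicity.

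*Proof.* Let $x$ be the profile of $u$ and $\alpha_t=\mathbb P(u>t)$. Define the continuous function
$$R(h)=\int\big(\alpha_t-\mathbb E_{h'}f_t(h')f_t(h'+h)\big)dt.$$
Its variance is $\|S\|_2^2$. By (K1), the integrand at level $t$ is dominated in the convex order by $\min(|y|,\alpha_t,1-\alpha_t)$, with $y$ uniform on $\mathbb T$. These dominating variables are all nondecreasing in $|y|$. Upper tail averages are subadditive, and they are additive on such a family. So $R$ is dominated by $D_x$ in the convex order, and Lemma 2 gives the inequality.

Suppose that equality holds and $\operatorname{Var}u=1$. Then $x-x^*$ is constant. Convex domination with equal variances forces equal laws, so $R$ is distributed as $D_{x^*}$. As $R$ is minimal at $0$, we get $R(0)=0$. Thus almost every $f_t$ is the indicator of a set $A_t$, and
$$R(h)=\tfrac12\int|A_t\triangle(A_t+h)|\,dt.$$
In particular $R$ is even and subadditive.

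Let $\lambda=2\sqrt{6/5}$. This is both the length of the range of $x^*$ and the slope of $D_{x^*}$ on $[0,\frac14]$. The compact set $B_\delta=\{R\le\lambda\delta\}$ has measure $2\delta$ for $\delta\le\frac14$, and $B_\delta+B_\delta\subset B_{2\delta}$. By (K2), $B_\delta=\psi_\delta^{-1}[-\delta,\delta]$ for $\delta=2^{-i}$, $i\ge3$, with $\psi_\delta$ a homomorphism onto $\mathbb T$.

The sets $B_{\delta/2}+B_{\delta/2}$ and $B_\delta$ agree almost everywhere. Their largest nontrivial Fourier coefficients sit at $\pm\psi_{\delta/2}$ and $\pm\psi_\delta$. So one homomorphism $\psi$ serves for all these $\delta$.

Consequently $R$ vanishes on $\ker\psi$, and the $A_t$ are, up to null sets, preimages of subsets of $\mathbb T$. Viewed in $\mathbb T$, they satisfy
$$\int\frac{|A_t\triangle(A_t+\delta)|}{2\delta}\,dt\le\lambda.$$
As $\delta\to0$, the integrand tends to half the total variation of $1_{A_t}$. For the nontrivial levels, which fill an interval of length $\lambda$, this limit is at least $1$, with equality only for an arc. By Fatou's lemma, almost every $A_t$ is an arc. Hence $S$ equals $s_j$ at $j\psi$ and vanishes elsewhere. ∎

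**Lemma 5 (Stability).** For every $\eta>0$ there are $L$ and $\varepsilon>0$ with the following property. Let $n$ be arbitrary, and let $u:\mathbb Z_n\to\mathbb R$ satisfy
$$\|u\|=1,\qquad\kappa^2\sum_{\operatorname{ord}\xi>L}S_u(\xi)^2\ge1-\varepsilon.\tag{8}$$
Then $\|x_u-x^*\|_{L^2}\le\eta$ and $\big|\|S_u\|_2^2-\kappa^{-2}\big|\le\eta$. Moreover, $|S_u(\xi)-s_1|\le\eta$ for some $\xi$ of order at least $3$.

*Proof.* Take counterexamples $u_k$ on $\mathbb Z_{n_k}$, with $L_k\to\infty$ and $\varepsilon_k\to0$. List the frequencies of order above $L_k$ as $\xi_{k,1},\xi_{k,2},\dots$, by decreasing spectrum. Their number tends to infinity, and we pad the list with zeros.

Along a subsequence, the law of $\big((\xi_{k,i}a)_i,u_k(a)\big)$ converges to that of a pair $(h,u)\in\mathbb T^{\mathbb N}\times\mathbb R$ with $\mathbb Eu^2\le1$. The Fourier coefficients of the law of $h$ are $0$ or $1$, so $h$ is uniform on a closed subgroup $G$. The coordinates define distinct characters $\chi_i$ of $G$, each of infinite order. They are therefore nontrivial on the identity component $M$ of $G$.

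By dominated convergence, with the bound $\min(1,t^{-4})$,
$$S_{u_k}(\xi_{k,i})\to S_i:=\int\big|\mathbb E\,1[u>t]\overline{\chi_i(h)}\big|^2dt.$$
Since $S_{u_k}(\xi_{k,i})\le1/i$ by (2), condition (8) gives $\sum_iS_i^2\ge\kappa^{-2}$.

Let $C$ be the coset of $M$ containing $h$. Let $S^C$ be the spectrum of Lemma 4 conditionally on $C$; it does not depend on how $C$ is translated to $M$. By Bessel's inequality, the sum of the $S_i$ with $\chi_i|_M=\chi$ is at most $\mathbb ES^C(\chi)$. Hence
$$\kappa^{-2}\le\sum_iS_i^2\le\|\mathbb ES^C\|_2^2\le\mathbb E\|S^C\|_2^2\le\kappa^{-2}\,\mathbb E\operatorname{Var}(u\mid C)\le\kappa^{-2}.$$

All these are equalities. So $S^C$ is almost surely constant, $\operatorname{Var}(u\mid C)=1$ and $\mathbb E(u\mid C)=0$. By Lemma 4, $u$ has profile $x^*$, and the nonzero $S_i$ are the $s_j$. In particular $S_1=s_1$.

The laws and second moments of the $u_k$ converge, so $x_{u_k}\to x^*$ in $L^2$. By (2), $\sum_\xi S_{u_k}(\xi)\to\sum_js_j=\sum_iS_i$. No spectral mass is thus left outside the limiting list, and $\|S_{u_k}\|_2^2\to\kappa^{-2}$. This contradicts the choice of the $u_k$. ∎

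### C. From approximate to exact waves

The next lemma compares an extremal set with its own translates by cutting and pasting. This device is familiar from Aubry–Mather theory [15].

**Lemma 6 (Rigidity).** Let $W\ge0$ be an even function of the nonzero frequencies. Suppose that $\operatorname{ord}\xi=d\ge3$, $2W(\xi)=1$ and $\sum_{\zeta\ne\pm\xi}W(\zeta)\le0.29$. Then every maximizer of $\sum WS_u/\|u\|$ is a $\xi$-wave.

*Proof.* Let $Q(f)=\sum W|\hat f|^2$, and let $|A|$ denote density.

*Relaxation.* For nonnegative weights $\mu$ on the nonempty proper subsets of $\mathbb Z_n$, consider
$$\frac{\sum_A\mu(A)Q(A)}{\sqrt{V(\mu)}},\qquad V(\mu)=\sum_{A,B}\mu(A)\mu(B)\big(\min(|A|,|B|)-|A||B|\big).$$
The level sets of $u$, weighted by the gaps between its values, give the ratio $\sum WS_u/\sqrt{\operatorname{Var}u}$. It suffices to show that every maximizing $\mu$ is supported on $\xi$-arcs. Indeed, arcs can be translated to become nested without changing the ratio, so the two problems then have the same maximum.

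Let $\mu$ be a maximizer with $V(\mu)=1$ and value $\lambda$. The function $X(y)=\sum_A\mu(A)(\min(|A|,y)-|A|y)$ is concave. First-order optimality gives $Q(B)\le\lambda X(|B|)$ for all $B$, with equality on the support of $\mu$. Fix $A$ in this support, and a supergradient $t$ of $\lambda X$ at $|A|$. Then $A$ maximizes $Q(B)-t|B|$ over all sets $B$.

*Exchange.* Fix $h\in\mathbb Z_n$, let $\omega=1_A-1_{A+h}$, and obtain $\omega'$ by changing some signs of $\omega$. There are sets $B,B'$ with $1_B+1_{B'}=1_A+1_{A+h}$ and $1_B-1_{B'}=\omega'$. Both $A$ and $A+h$ are maximizers, so the parallelogram law gives
$$Q(\omega')\le Q(\omega).\tag{9}$$
Let $m$ be the size of the support of $\omega$, and let $Z=\sum_a\omega(a)e(\xi a)$. Any $m$ unit vectors in the plane can be signed so that their sum has length at least $2m/\pi$, as one sees by projecting on a random direction. Thus (9) implies
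$$\frac{4m^2}{\pi^2}\le|Z|^2+0.29\,m^2.\tag{10}$$

If $\xi h=0$, then $Z=0$, and (10) forces $m=0$. Hence membership in $A$ depends only on $\xi a$. Discarding the frequencies that are not multiples of $\xi$, we may assume $n=d$ and $\xi=1/d$.

Now take $h=1$. Then $m$ is twice the number of arcs of $A$, and the signs of $\omega$ alternate around the circle. Moreover $Z=(1-e(1/d))\sum_{a\in A}e(a/d)$. The modulus of this expression is largest when $A$ is cut out by a half-plane, in which case it telescopes. So $|Z|\le2$. Since $4/\pi^2-4/36>0.29$, inequality (10) excludes $m\ge6$.

If $m=4$, apply (9) with only the sign at $a$ changed. This gives
$$\omega(a)\operatorname{Re}\big(e(-a/d)Z\big)\ge1-3\cdot0.29>0$$
at each of the four support points. A sinusoid cannot change sign four times in one period. Hence $m=2$, and $A$ is an arc. ∎

**Proposition 2 (Optimal neurons are waves).** For every $\eta>0$ there are $L$ and $\varepsilon>0$ with the following property. Let $p\le1.01\kappa$ be a price. Let $u$ maximize $\rho_p$, satisfy (8), and have $\rho_p(u)\ge1$. Then $u$ is a wave and $\|x_u-x^*\|_{L^2}\le\eta$. If moreover $(u,v,w)$ satisfies (5), then $v(b)=-u(s-b)$ for some $s$.

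*Proof.* We may take $\eta$ small. Let $\xi$ be given by Lemma 5. By (2) and (6),
$$2\kappa^2S_u(\xi)^2\le0.991,\qquad\kappa^2\sum_{\zeta\ne\pm\xi}S_u(\zeta)^2\le0.011,\qquad\sum_{\zeta\ne\pm\xi}S_u(\zeta)\le0.273\cdot2S_u(\xi).$$
Then $\rho_p(u)\ge1$ forces $p(\xi)^2\ge0.99\kappa^2$. Since $1.01^2\cdot0.273/0.99<0.29$, a multiple of $W=p^2S_u$ satisfies the hypothesis of Lemma 6. By Cauchy–Schwarz, $u$ maximizes $\sum WS_{u'}/\|u'\|$ over $u'$. So $u$ is a $\xi$-wave.

Under (5), $\tilde v(a)=-v(-a)$ is also a maximizer, and hence a $\xi$-wave. Let $A_t=\{u>t\}$ and $A'_t=\{\tilde v>t\}$. Equality in (3) at $\xi$ gives $\hat A_t(\xi)=\gamma\hat A'_t(\xi)$ for almost all $t$, with a fixed $\gamma$ of modulus one. Thus $|A'_t|$ equals $|A_t|$ or $1-|A_t|$.

Both densities are nonincreasing in $t$, so their difference cannot take both signs. Its integral is $\mathbb Eu-\mathbb E\tilde v=0$. The two arcs therefore have equal lengths, and they differ by a shift that $\gamma$ determines independently of $t$. ∎

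## V. Guarantees for composite moduli

Both proofs below use one elementary fact.

**(J)** Let $D$ be diagonal with entries in $[0.98,1]$, let $E\ge0$ have row sums at most $0.08$, and let $b$ have entries in $[0.99,1]$. Then $(D+E)m=b$ has a unique solution, with entries in $[0.9,1.03]$.

Indeed, $m\mapsto D^{-1}(b-Em)$ is a contraction that preserves this cube.

### A. Arbitrary moduli

**Theorem 1.** There are absolute constants $c_1,c_2>0$ such that, for every $n\ge2$,
$$c_1\,\sigma_{-1}(n)\ \le\ \sqrt8\,\kappa\,n-N(n)\ \le\ c_2\,\sigma_{-1}(n).$$
Moreover, for every $\eta>0$ there is $C_\eta$ such that every optimal network has two properties.

1. Outside a set of neurons of total cost at most $C_\eta\sigma_{-1}(n)$, each $u_j$ is a wave, $v_j(b)=-u_j(s-b)$ for some $s$, and the profile of $u_j/\|u_j\|$ is within $\eta$ of $x^*$ in $L^2$.
2. The slack summed over all wrong labels satisfies $\sum_{z\neq0}\Delta(z)\le C_\eta\sigma_{-1}(n)$.

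*Proof.* *Construction.* Consider the equations
$$\sum_{j\ne0}r_j\sum_{\xi:\,j\xi=\zeta}m(\xi)=1,$$
one for each frequency $\zeta$ including $0$, with $m$ even. The terms $j=\pm1$ give $2r_1m(\zeta)$. The equation $j\xi=\zeta$ has at most $|j|$ solutions, and $\sum_{|j|\ge2}|j|r_j<0.07$ by (6). So (J) gives an even solution $m\ge0.9$. Summing the equations gives $\sum_\xi m(\xi)=n$.

For $\xi$ of order $d\ge2$, take $u_\xi$ from Lemma 3. On the nonzero multiples $\zeta$ of $\xi$, set
$$y_\xi(\zeta)=\kappa^2\,\frac{\sum_{j\xi=\zeta}s_j^2}{\sum_{j\xi=\zeta}s_j},$$
and set $y_\xi=0$ elsewhere. Then $\sum_{\xi\neq0}m(\xi)y_\xi S_{u_\xi}=1$, and $y_\xi(\zeta)^2\le\kappa^2\sum_{j\xi=\zeta}r_j$.

At $\zeta=\xi$, the squared denominator contains the cross term $2s_1s_{d+1}$, which is at least a constant times $d^{-2}$ by (6). Hence $\|y_\xi\|_2\le\kappa(1-c/d^2)$ for an absolute $c\in(0,1)$. Lemma 1 gives
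$$N(n)\le\sqrt8\,\kappa\Big(n-0.9\,c\sum_{d\mid n}\frac{\varphi(d)}{d^2}\Big).$$
Comparing Euler factors, the last sum is at least $\sigma_{-1}(n)\prod_{\ell\text{ prime}}(1-2\ell^{-2})$. This proves the left inequality.

*Certificate.* Take an integer $L\ge8$ and $\varepsilon\le1$ as in Proposition 2, and let $\tau=\sqrt{\varepsilon/8}$. Let $Y$ be a random integer with $\mathbb P(Y=y)\propto y^{-2}$ for $y>L$, and let $X=L!\,Y$. Give each frequency of order $d\ge2$ the price
$$p_d=\kappa\big(1-(1-\tau)\,\mathbb P(d\mid X)\big).$$
A character sums to a nonnegative number over any subgroup. So, for $z\ne0$,
$$q_p(z)=\sum_\xi\big(\kappa-p(\xi)\big)e(\xi z)=\kappa\tau+\kappa(1-\tau)\,\mathbb E\sum_{\xi:\,X\xi=0}e(\xi z)\ge\kappa\tau.$$
Frequencies of order at most $L$ have price at most $\kappa\tau$. By (2), for $\|u\|=1$,
$$\rho_p(u)\le\kappa^2\sum_{\operatorname{ord}\xi>L}S_u(\xi)^2+\varepsilon/2.\tag{11}$$

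Suppose that a unit maximizer $u$ of $\rho_p$ has $\rho_p(u)>1$. By (11) it satisfies (8), so it is a wave, and its period $d$ exceeds $L$. Prices are monotone under divisibility, and $\mathbb P(d\mid X)\ge\mathbb P(d\mid Y)\ge L/d^2$. Lemma 3 then gives
$$\rho_p(u)\le\Big(1-\frac4{d^2}\Big)^2\Big(1+\frac{2\kappa^2}{3d^2}\Big)\le1,$$
a contradiction. So $p$ is a certificate.

If $d\mid X$, then $Y$ is divisible by $d/\gcd(d,L!)$. Thus $\mathbb P(d\mid X)=O_L(d^{-2})$ and $\sum p\ge\kappa n-O_L(\sigma_{-1}(n))$. Proposition 1 proves the right inequality.

*Structure.* For an optimal network, (4) and $N(n)\le\sqrt8\kappa n$ give
$$\sqrt8\,\kappa\tau\sum_{z\ne0}\Delta(z)+\sum_j\big(1-\rho_p(u_j)^{1/4}\big)|\theta_j|^2=O_L(\sigma_{-1}(n)).$$
All terms are nonnegative. This proves item 2 and bounds the total cost of the neurons with $\rho_p(u_j)<1-\varepsilon/2$.

Every other neuron, once normalized, satisfies (8) by (11). It also satisfies (5) for the certificate $p^*$ of Proposition 1. By (7), Proposition 2 applies with $p^*$, which proves item 1. ∎

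### B. The exact optimum without small prime factors

Call an integer *$L$-rough* if all its prime factors exceed $L$. Define prices recursively on such integers by $p_1=0$ and
$$p_d^2:=\min_u\ \frac{\|u\|^2-\sum_{\operatorname{ord}\zeta<d}p_{\operatorname{ord}\zeta}^2\,S_u(\zeta)^2}{\sum_{\operatorname{ord}\zeta=d}S_u(\zeta)^2},\tag{12}$$
where $u$ ranges over the $\frac1d$-waves on $\mathbb Z_d$. By Lemma 3, this is a ratio of explicit quadratic forms in the $d$ sorted values of $u$. It does not involve $n$.

**Theorem 2.** There is an absolute constant $L$ such that $3\le d^2(\kappa-p_d)\le13$ for every $L$-rough $d$, and, for every $L$-rough $n\ge2$,
$$N(n)=\sqrt8\,\sum_{d\mid n}\varphi(d)\,p_d.$$
For such $n$, every optimal network has the following properties.

1. Its logits are $F_\theta(a,b,c)=1[c=a+b]-1/n$.
2. In every nonzero neuron, $u$ is a wave that attains (12) for its period, after multiplying its argument by a unit. For some $s$, we have $v(b)=-u(s-b)$ and $\hat w(\zeta)=-\sqrt2\,p_{\operatorname{ord}\zeta}S_u(\zeta)e(-\zeta s)$.
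3. For every $\xi\ne0$, the neurons of frequency $\pm\xi$ have total cost between $16$ and $20$. In particular, for every divisor $d>1$ of $n$, the neurons of period $d$ cost between $8\varphi(d)$ and $10\varphi(d)$.

*Proof.* Below, $o(1)$ refers to $L\to\infty$, uniformly in $n$ and $d$.

*Step 1: size of the prices.* We use induction over divisors. The case $d=1$ holds because $3\le\kappa\le13$. For $d>L$, put
$$\bar p=\Big(\frac1{\kappa^2}+\frac2{3d^2}\Big)^{-1/2}\ge\kappa-\frac{13}{d^2}.$$
A proper divisor $d'$ of $d$ is below $d/L$, so $p_{d'}\le\kappa-3/d'^2\le\bar p$. By Lemma 3, (12) is therefore positive and $p_d\ge\bar p$. The minimum is attained, by compactness of the centered unit waves.

Next, test (12) on $u_{1/d}$. The frequency $j/d$ has order at least $d/|j|$, so its squared price is at least $\kappa^2-26\kappa j^2/d^2$. Expand the squares of the spectrum, and keep only the diagonal terms and the cross terms containing $s_{\pm1}$:
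$$1\ge2p_d^2s_1^2+\sum_{|j|\ge2}\Big(\kappa^2-\frac{26\kappa j^2}{d^2}\Big)s_j^2+4p_d^2s_1\sum_{k\ne0}s_{1+kd}.$$
By (6), the last sum is $(\frac13\sqrt{6/5}+o(1))/d^2$. Using $\sum r_j=1$, we get
$$2s_1^2(\kappa^2-p_d^2)\,d^2\ge\tfrac43\sqrt{6/5}\,\kappa^2s_1-\frac{26\cdot0.138}\kappa-o(1)>2.3.$$
As $\kappa^2-p_d^2\le2\kappa(\kappa-p_d)$ and $4\kappa s_1^2<0.6$, this gives $d^2(\kappa-p_d)\ge3$.

*Step 2: the price $p(\xi)=p_{\operatorname{ord}\xi}$ is a certificate.* A unit maximizer of $\rho_p$ has $\rho_p\ge1$, because (12) is attained. It satisfies (8), since $p\le\kappa$ and every nonzero frequency has order above $L$. By Proposition 2 it is a wave, so $\rho_p=1$ by (12). We call these unit maximizers *tight*. There are tight waves of every nonzero frequency.

Let $C_d(z)=\sum_{\operatorname{ord}\xi=d}e(\xi z)$ be the Ramanujan sum. For $z\ne0$, Step 1 gives
$$q_p(z)=\sum_{d\mid n}(\kappa-p_d)C_d(z)\ge8\sum_{d\mid n}\frac{C_d(z)}{d^2}-5\sum_{d\mid n}\frac{|C_d(z)|}{d^2}.$$
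Both sums factor over the primes $\ell\mid n$. In each factor of the first sum, the leading term is $1$ and at most one term is negative, of size at most $\ell^{-2}$. The ratio of the first sum to the second is thus at least $\prod_{\ell>L}(1-2\ell^{-2})\ge1-2/L$. Hence $q_p(z)>0$.

*Step 3: the certificate is attained.* For a tight $\xi$-wave of period $d$, let $P(\zeta)=p(\zeta)^2S_u(\zeta)^2$, so that $\sum P=1$. By Proposition 2 its profile is within $o(1)$ of $x^*$. The Fourier coefficients of arcs give
$$S_u(k\xi)=s_{x_u}(k)\,\frac{(\pi k/d)^2}{\sin^2(\pi k/d)}.$$
Hence $P(k\xi)=r_k+o(1)$ for $1\le|k|\le10^4$. For $10^4<|k|\le d/2$, Lemma 3 gives $P(k\xi)\le\kappa^2/(4|k|^3)$. So there are numbers $b_k$, common to all tight waves, with
$$2P(\xi)\ge0.98,\qquad P(k\xi)\le b_k\ \ (2\le|k|\le d/2),\qquad\sum_{|k|\ge2}|k|b_k\le0.08.\tag{13}$$

Choose one tight wave for each pair $\pm\xi$, with associated $P_\xi$. Consider the system
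$$\sum_{\pm\xi}m_\xi\cdot2P_\xi(\zeta)=p(\zeta)/\kappa\qquad(\zeta\ne0).\tag{14}$$
Since $k\xi=\zeta$ has at most $|k|$ solutions, (13) and (J) give a positive solution. Apply Lemma 1 to these waves, with $y=2\kappa m_\xi\,pS_u$. Summing (14) over $\zeta$ yields
$$N(n)\le\sqrt8\sum_{\pm\xi}2\kappa m_\xi=\sqrt8\sum_\zeta p(\zeta).$$
Together with Proposition 1, this proves the formula for $N(n)$.

*Step 4: all optimal networks.* Equality now holds in (4). Since $q_p>0$, every constraint in (1) is tight. By (5), each $w_j$ has mean zero, so the logits sum to zero. This proves item 1. Item 2 follows from (5) and Proposition 2.

Item 1 gives $n\hat f(\zeta)=1$ for $\zeta\ne0$. By (3) and (5), this reads $\sum_j|\theta_j|^2P_j(\zeta)=\sqrt8\,p(\zeta)$. Group the neurons by their frequency pair. We recover a system of the form (14), in which $2\sqrt8\,\kappa\,m_\xi$ is the cost of a group. Here $P_\xi$ is the cost-weighted average of the group's $P_j$, or comes from any tight $\xi$-wave if the group is empty. These averages satisfy (13), so (J) gives $0.9\le m_\xi\le1.03$. As $2\sqrt8\,\kappa\approx18.87$, item 3 follows. ∎

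## VI. Conclusion

For every large modulus, maximum-margin ReLU networks spend almost all their norm on flat-topped waves, in line with the nearly binary weights reported in [7]. Divisors lower the required squared norm, but only by an amount of order $\sum_{d\mid n}1/d$. For rough moduli, neurons that are constant on cosets provably appear for every proper subgroup.

These results have limits. The constants $L$, $c_2$ and $C_\eta$ come from a compactness argument and are not explicit. The exact formula is not proved when $n$ has a small prime factor; there, Theorem 1 leaves neurons of total cost $O(\log\log n)$ undescribed. Finally, the theorems concern global optima on the full addition table, and do not show that gradient descent reaches them.

## Appendix: Constants of the clipped sine

Since $\sin^2\beta=3/5$, the extreme values of $x^*$ are $\pm\sqrt{6/5}$, and
$$\int_0^1(x^*)^2=\frac1\kappa\Big(\frac65\sqrt6+\beta-\frac{\sqrt6}5\Big)=1.$$
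The formula for $H_*$ in Lemma 2 gives
$$\sum_{j\ne0}s_j=\int_{\mathbb T}D_{x^*}=\frac4{\sqrt5\,\kappa}\approx0.53630.$$
From $\int D_{x^*}'^2=4$, Parseval's identity gives $\sum j^2r_j=\kappa^2/\pi^2\approx1.12730$.

With $z_0=\beta/(2\kappa)\approx0.132823$, direct integration gives
$$s_1=\frac2\pi\sqrt{\frac65}\left[\frac{1+\cos2\pi z_0}{2\pi}+\frac1{4\sin\beta}\Big(\frac{\sin(2(\kappa-\pi)z_0)}{\kappa-\pi}-\frac{\sin(2(\kappa+\pi)z_0)}{\kappa+\pi}\Big)\right]\approx0.21093.$$
Hence $2r_1\approx0.9900$, $\sum_{|j|\ge2}j^2r_j\approx0.1373$, and $\sum_{|j|\ge2}s_j/(2s_1)\approx0.2713$.

Finally, $(\pi j)^2s_j=\int\sin^2(\pi jy)\,d(-x^*)(y)$. The measure $d(-x^*)$ is absolutely continuous, with mass $2\sqrt{6/5}$. So this integral is positive, and it tends to $\sqrt{6/5}$ by the Riemann–Lebesgue lemma.
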